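# On the High-SNR CRB-Rate Boundary of Gaussian ISAC Channels Without a Unique Sensing-Optimal Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the vector Gaussian model of integrated sensing and communications (ISAC), the high-SNR rate at the minimum Cramér-Rao bound (CRB) is known when the CRB-optimal sample covariance is unique. We remove this assumption, and then let the CRB exceed its minimum. Throughout, the sensing model is fixed, the block length $T$ is fixed and at least the largest rank of an optimal covariance, and the communication noise variance $\sigma^2$ tends to zero. The channel is known at both ends and satisfies logarithmic moment conditions.

We first determine the pre-log and the constant term of the ergodic capacity at the sensing-optimal point, for an arbitrary set of optimal covariances. Under strict complementarity of the CRB minimization, we then determine the capacity with CRB slack $\delta$, up to an error that vanishes uniformly in $\delta$. The lost degrees of freedom begin to return at $\delta\asymp\sigma^2$, through an auxiliary channel normal to the set of sensing-optimal received signals. This scaling law can fail without strict complementarity.

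**Index Terms**—Integrated sensing and communication, CRB-rate region, high-SNR capacity, degrees of freedom, strict complementarity.

## I. Introduction

### A. Background and Related Works

An ISAC waveform must be random to carry data, while its value for sensing depends on its sample covariance. Xiong *et al.* [1] described this conflict by the CRB-rate region. Their main theorem concerns the point $P_{\rm SC}$, at which the CRB is minimal. If the optimal sample covariance is unique and its image at the receiver has rank $m$, then uniform signalling on a Stiefel manifold is asymptotically optimal, with pre-log $m-m^2/(2T)$. For non-unique optima, [1] notes that the covariance can itself carry information, but does not evaluate the resulting rate.

Du *et al.* [2] refined the volume computation in a study of the diversity-multiplexing tradeoff; see also [3]. Khan [4, Prop. 2] obtained the exact high-SNR constant for a fixed covariance, correcting that of [1] for $m\ge2$. The same paper expands the boundary to order $1/T$ as $T\to\infty$, for a fixed channel and a unique, positive definite optimizer.

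Peng *et al.* [5] allowed the CRB slack to decay as a power of the SNR. For estimation of the entire target response matrix, with sensing and communication SNRs growing together, they determined the diversity and multiplexing exponents. Their treatment of parametric targets is heuristic. Wang *et al.* [6] described the support of the optimal inputs for one transmit antenna.

These results leave two questions open at fixed $T$. One is the capacity at $P_{\rm SC}$ without uniqueness. The other is the exact way in which the boundary leaves $P_{\rm SC}$.

### B. Contribution of This Paper

We assume that $T$ is at least the largest optimal rank, that the channel is known at both ends, and that the moment conditions (8) hold.

- Theorem 1 gives the capacity at $P_{\rm SC}$ up to $o(1)$, without uniqueness. The pre-log is the mean of $m-(m^2-d)/(2T)$, where $d$ is the dimension of the set of optimal covariances as seen by the receiver.
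- Under strict complementarity, Theorem 2 gives the capacity up to $o(1)$ as $\delta$ and $\sigma$ vanish at any relative speed. Rank-deficient and non-unique optima are allowed. Proposition 3 shows that this hypothesis cannot be dropped.
- Under the same hypothesis, Theorem 3 gives one expansion that holds uniformly along the whole boundary.

Relating high-SNR capacity to volume or maximum entropy is a classical idea [7]–[9], also used in [1], [2]. Our converse uses Shannon's bound for a sum of channels [10]. Dithering the covariance according to a water-filling rule appears in [4] for large $T$. The additional difficulties here are that the optimal signal set can have a boundary and singular points, and that many optimal waveforms can produce the same received signal.

Section II gives the model and Section III the results. Sections IV and V contain a discussion and examples, and Section VI concludes. The proofs are in the Appendices.

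### Notations

Logarithms are natural, $\|\cdot\|$ is the Frobenius norm, and $\dagger$ denotes the pseudo-inverse. Matrix spaces carry the real inner product ${\rm Re}\,{\rm tr}(AB^{\sf H})$, which defines all volumes and entropies. We write $\mathbb H(\mathcal U)$ for the Hermitian matrices with range in $\mathcal U$, ri for relative interior, and $|\cdot|$ for Lebesgue measure (counting measure in dimension zero). Finally,
$$\{A,B\}=AB^{\sf H}+BA^{\sf H},\qquad L_\sigma=\log\frac1{\pi e\sigma^2}.$$

## II. System Model and Performance Metrics

### A. System Model

In each block the communication receiver observes
$$Y=HX+\sigma N,\qquad X\in\mathbb C^{M\times T},$$
where $N$ has independent $\mathcal{CN}(0,1)$ entries. The channel $H$ is i.i.d. across blocks and known at both ends. An input is a conditional law of $X$ given $H$ with $\mathbb E\|X\|^2\le P$. Requiring equality, as in [1], gives the same region, because scaling $X$ up helps both tasks.

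Let $n={\rm rank}\,H$. We project $Y$ and $N$ onto the space $\mathcal E$ of matrices with columns in the range of $H$. Its real dimension is $2nT$.

### B. Performance Metrics

By [1, Prop. 2], the Bayesian Fisher information of $K$ real parameters has the form
$$J(X)=J_{\rm P}+\mathcal A(XX^{\sf H}).$$
Here $\mathcal A$ is a linear map into the real symmetric $K\times K$ matrices that preserves positive semidefiniteness. We assume $\mathcal A\ne0$ and $J_{\rm P}\succ0$. Put $\epsilon(X)={\rm tr}\,J(X)^{-1}$ and
$$\epsilon_{\min}=\min\{{\rm tr}(J_{\rm P}+\mathcal AS)^{-1}:S\succeq0,\ {\rm tr}\,S\le P\}.\tag{1}$$

Let $\mathcal S$ be the compact convex set of minimizers. Let $\mathcal U$ be the sum of their ranges, and $r=\dim\mathcal U$. By convexity, $r$ is the largest rank of a minimizer. **We assume $T\ge r$ throughout**, so that every minimizer has the form $XX^{\sf H}$.

The boundary of the CRB-rate region, in nats per block, is
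$$C(\delta,\sigma)=\sup\{I(X;Y|H):\ \mathbb E\|X\|^2\le P,\ \mathbb E\,\epsilon(X)\le\epsilon_{\min}+\delta\}.\tag{2}$$
The rate at $P_{\rm SC}$ is $R_{\rm SC}=C(0,\sigma)/T$. In all limits, $\mathcal A$, $J_{\rm P}$, $P$, $T$ and the law of $H$ are fixed.

## III. Main Results

### A. The Set of Sensing-optimal Signals

By strict convexity of $J\mapsto{\rm tr}\,J^{-1}$, all minimizers of (1) have the same Fisher matrix $J_*$. Let $\lambda$ be the largest eigenvalue of $\mathcal A^*(J_*^{-2})$, where $\mathcal A^*$ is the adjoint. Let
$$Z=\lambda I-\mathcal A^*(J_*^{-2})\succeq0.$$
This is the dual matrix of (1), as in [1, App. E].

**Proposition 1 (Excess Cost).** *We have $\lambda>0$ and, with $J=J(X)$,*
$$\begin{aligned}\ell(X)&:=\epsilon(X)-\epsilon_{\min}+\lambda(\|X\|^2-P)\\&=\|Z^{1/2}X\|^2+\|J^{-1/2}(J-J_*)J_*^{-1}\|^2.\end{aligned}\tag{3}$$
*Moreover, $\mathcal U\subseteq\ker Z$, every $S\in\mathcal S$ has trace $P$, and*
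$$\mathcal S=\{S\in\mathbb H(\mathcal U):S\succeq0,\ J_{\rm P}+\mathcal AS=J_*\}.\tag{4}$$
*The zero set of $\ell$ is $\mathcal X=\{X:XX^{\sf H}\in\mathcal S\}$.*

*Proof:* See Appendix A. ∎

Let $\mathcal X^\circ$ consist of the matrices of rank $r$ in $\mathcal X$. For each $H$, define
$$\mathcal K=H\mathcal SH^{\sf H},\qquad \mathcal M=H\mathcal X,\qquad \mathcal M^\circ=H\mathcal X^\circ,$$
$$m=\dim_{\mathbb C}H\mathcal U,\quad d=\dim_{\mathbb R}\mathcal K,\quad D=2mT-m^2+d,\quad k=2nT-D.\tag{5}$$
Let $B_1,\dots,B_{m^2-d}$ be an orthonormal basis of the directions in $\mathbb H(H\mathcal U)$ normal to the affine hull of $\mathcal K$. Put $G(A)_{ij}=4\,{\rm Re}\,{\rm tr}(B_iAB_j)$.

**Proposition 2 (Dimension and Volume).** *The set $\mathcal M^\circ$ is open in $\mathcal M$, and is a smooth manifold of dimension $D$ and volume*
$${\rm Vol}_H=\omega\int_{\mathcal K}(\det A)^{T-m}\sqrt{\det G(A)}\,dA,\qquad \omega=\frac{\pi^{mT}(2\pi)^{-m(m-1)/2}}{\prod_{i=1}^m(T-i)!}.\tag{6}$$
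*Here $\det A$ is taken on $H\mathcal U$, and empty determinants equal one. Furthermore,*
$$m^2-d\le K(K+1)/2.\tag{7}$$

*Proof:* See Appendix A. ∎

Our condition on the fading law is
$$\mathbb E\big[\log^+\|H\|+\log^+\|H^\dagger\|+|\log{\rm Vol}_H|\big]<\infty.\tag{8}$$
It holds for every deterministic channel. It also holds for every Gaussian $H$, including Rayleigh and Rician fading (Appendix A).

### B. The Capacity at Point $P_{\rm SC}$

**Theorem 1 (Sensing-limited Capacity Without Uniqueness).** *Let $T\ge r$ and let (8) hold. As $\sigma\to0$,*
$$TR_{\rm SC}=\mathbb E\Big[\frac{2mT-m^2+d}{2}\log\frac1{\pi e\sigma^2}+\log{\rm Vol}_H\Big]+o(1).\tag{9}$$
*The expansion is attained by making $HX$ uniform on $\mathcal M^\circ$, with $X\in\mathcal X$.*

*Proof:* See Appendix D. ∎

To generate this input, draw $A\in\mathcal K$ with density proportional to the integrand of (6). Choose $X_0\in\mathcal X$ with $HX_0X_0^{\sf H}H^{\sf H}=A$, and multiply $X_0$ on the right by a Haar unitary matrix.

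If $\mathcal K$ is a single matrix with nonzero eigenvalues $\alpha_i$, then $G$ has the eigenvalues $2(\alpha_i+\alpha_j)$ for $1\le i,j\le m$. Hence
$${\rm Vol}_H=\prod_{i=1}^m\frac{2\pi^{T-i+1}\alpha_i^{T-m+1/2}}{(T-i)!}\ \prod_{i<j}(\alpha_i+\alpha_j).$$
This special case recovers the pre-log of [1, Th. 1] and the constant of [4, Prop. 2].

### C. The Boundary Near Point $P_{\rm SC}$

We now impose strict complementarity, a standard regularity condition in semidefinite optimization [11]:
$$\mathcal U=\ker Z.\tag{SC}$$
It does not require uniqueness. It holds whenever some minimizer has full rank, and whenever $K=1$ (Section V-A). In particular, it holds in both case studies of [1].

For $X\in\mathcal X$, the quadratic part of $\ell(X+\Delta)$ is
$$Q_X(\Delta)=\|Z^{1/2}\Delta\|^2+\|J_*^{-1/2}\mathcal A(\{X,\Delta\})J_*^{-1}\|^2.$$
The least cost of moving a received signal $y\in\mathcal M^\circ$ in a direction $v\in\mathcal E$ is
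$$q_y(v)=\inf\{Q_X(\Delta):X\in\mathcal X^\circ,\ HX=y,\ H\Delta=v\}.$$

Let $\mathcal T_y$ and $\mathcal N_y$ be the tangent and normal spaces of $\mathcal M^\circ$ in $\mathcal E$, so that $\dim\mathcal N_y=k$. The *normal channel* at $y$ is the Gaussian channel on $\mathcal N_y$ with input cost $q_y$. With $V$ ranging over square-integrable random vectors in $\mathcal N_y$, define
$$\Gamma_y(\mu)=\sup_V\{I(V;V+N)-\mu\,\mathbb Eq_y(V)\},$$
$$\Lambda_H(\mu)=\log\int_{\mathcal M^\circ}e^{\Gamma_y(\mu)}\,d{\rm vol}(y),\qquad \Psi(\kappa)=\inf_{\mu>0}\{\mu\kappa+\mathbb E\Lambda_H(\mu)\}.$$
These functions depend on neither $\sigma$ nor $\delta$.

**Theorem 2 (Capacity With Small CRB Slack).** *Let $T\ge r$, and let (8) and (SC) hold.*

*(a) As $(\delta,\sigma)\to(0,0)$ in any manner, with $\delta\ge0$ and $\sigma>0$,*
$$C(\delta,\sigma)=\frac{\mathbb ED}{2}\log\frac1{\pi e\sigma^2}+\Psi\Big(\frac\delta{\sigma^2}\Big)+o(1).\tag{10}$$

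*(b) Uniformly over $0\le\delta\le1$ and $0<\sigma\le1$,*
$$C(\delta,\sigma)=\frac{\mathbb ED}2\log\frac1{\sigma^2}+\frac{\mathbb Ek}2\log\Big(1+\frac\delta{\sigma^2}\Big)+O(1).\tag{11}$$

*Proof:* See Appendices B–D. ∎

**Corollary 1 (Water-filling).** *Under the hypotheses of Theorem 2, suppose that $m=r$ or $r=M$. Then $q_y$ is a quadratic form. If $q_1,\dots,q_k$ are its eigenvalues on $\mathcal N_y$, then*
$$\Gamma_y(\mu)=\frac12\sum_{i:\,\mu q_i<1}\big(\mu q_i-1-\log(\mu q_i)\big).$$
*If in addition $H$ is deterministic and $d=0$, then*
$$\Psi(\kappa)=\log{\rm Vol}_H+\max\Big\{\frac12\sum_i\log(1+2p_i):p_i\ge0,\ \sum_iq_ip_i\le\kappa\Big\}.\tag{12}$$

*Proof:* See Appendix D. ∎

**Proposition 3 (Necessity of Strict Complementarity).** *Let $H$ be deterministic and injective, and let $T>r$. If (SC) fails, then as $\sigma\to0$,*
$$C(\sigma^2,\sigma)\ge\frac{D+T-r}2\log\frac1{\sigma^2}-O(1).$$
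*Hence, for such $H$ and $T$, the law (11) holds if and only if (SC) holds.*

*Proof:* See Appendix E. ∎

For example, (SC) fails when $M=2$, $\mathcal AS={\rm diag}(S_{11},S_{22})$ and $J_{\rm P}={\rm diag}(1,1+P)$. There $Z=0$, but $r=1$.

### D. The Entire Boundary

Let $h^*(\delta)$ be the supremum of the entropy $h(HX|H)$ on $\mathcal E$, under the constraints of (2). At fixed $\delta>0$, the usual high-SNR approximation of the capacity is $T\,\mathbb E[n]L_\sigma+h^*(\delta)$. The function $\Psi$ supplies the correction that makes this approximation uniform in $\delta$.

**Theorem 3 (Uniform Expansion).** *Let $T\ge r$, and let (8) and (SC) hold. The function $\Psi(\kappa)-\frac12\mathbb E[k]\log\kappa$ is nonincreasing and has a finite limit $\psi$ at infinity. Put $\Theta(\kappa)=\Psi(\kappa)-\frac12\mathbb E[k]\log\kappa-\psi$. Then*
$$\lim_{\sigma\to0}\ \sup_{\delta>0}\ \big|C(\delta,\sigma)-T\,\mathbb E[n]L_\sigma-h^*(\delta)-\Theta(\delta/\sigma^2)\big|=0.\tag{13}$$

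*Proof:* See Appendix F. ∎

## IV. Discussions

### A. The Two Tradeoffs in Terms of Degrees of Freedom

Under the hypotheses of Theorem 2, let $\delta=\sigma^{2s}$ with $s\ge0$. By (11), the pre-log per channel use is
$$\mathbb En-\min\{s,1\}\ \mathbb E\Big[(n-m)+\frac{m^2-d}{2T}\Big].\tag{14}$$
In the terminology of [1], $n-m$ is the loss due to the subspace tradeoff, and $(m^2-d)/(2T)$ is the loss due to the deterministic-random tradeoff. Both scale with the same factor $\min\{s,1\}$. By (7), the second never exceeds $K(K+1)/(4T)$, whatever the number of antennas.

### B. Comparison With Existing Strategies

Every fixed optimal covariance gives a pre-log of at most $\mathbb E[m-m^2/(2T)]$. By Theorem 1, Stiefel signalling with a fixed covariance therefore loses an unbounded rate at high SNR whenever $\mathbb Ed>0$.

Time sharing between $P_{\rm SC}$ and a fixed input of larger CRB gains only $O(\delta\log(1/\sigma))$. At $\delta=\sigma$ this tends to zero. Under (SC), the true gain is $\frac12\mathbb E[k]\log(1/\sigma)+O(1)$.

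## V. Case Study

### A. Target Angle Estimation

After elimination of the target amplitude, the model of [1, Sec. V-A] has $K=1$ and $J(X)=J_{\rm P}+{\rm tr}(\bar MXX^{\sf H})$ for some $\bar M\succeq0$. Let $\lambda_1$ be the largest eigenvalue of $\bar M$. Then $\mathcal U$ is its eigenspace, $J_*=J_{\rm P}+\lambda_1P$, and $Z=(\lambda_1I-\bar M)/J_*^2$. Thus (SC) holds. The set $\mathcal S$ consists of all positive semidefinite matrices of trace $P$ on $\mathcal U$.

Take $H$ deterministic.

- If $m=r$, then $d=r^2-1$. The pre-log at $P_{\rm SC}$ is $r-1/(2T)$, against $r-r^2/(2T)$ for the best fixed covariance.
- If $m<r$, surplus energy can be placed in $\mathcal U\cap\ker H$. Then $\mathcal M$ is a solid ellipsoid and the pre-log is $m$. With $s_i$ the nonzero singular values of $H$ on $\mathcal U$,
$${\rm Vol}_H=\frac{(\pi P)^{mT}}{(mT)!}\prod_is_i^{2T}.$$

For an example with $r>1$, let the parameter be the spatial frequency at a uniform linear array with $M\ge2$. Suppose the first $M-1$ trigonometric moments of its prior vanish. Then $\bar M$ is diagonal, with its largest entry at the two end antennas, so $r=2$.

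Now let $r=1$, let the unit vector $u$ span $\mathcal U$, and let $H=\mathbf h^{\sf H}$ with $\mathbf h^{\sf H}u\ne0$. Then $k=1$, and (10) and (12) give
$$C(\delta,\sigma)=\Big(T-\frac12\Big)\log\frac{P|\mathbf h^{\sf H}u|^2}{\pi e\sigma^2}+\log\frac{2\pi^T}{(T-1)!}+\frac12\log\Big(1+\frac{2\delta}{q_1\sigma^2}\Big)+o(1),$$
$$\frac1{q_1}=\mathbf h^{\sf H}Z^\dagger\mathbf h+\frac{J_*^3|\mathbf h^{\sf H}u|^2}{4\lambda_1^2P}.$$
To obtain $q_1$, minimize $\xi^{\sf H}Z\xi+4\lambda_1^2Pt^2/J_*^3$ over $\xi\perp u$ and real $t$, subject to $|\mathbf h^{\sf H}u|t+{\rm Re}\,\mathbf h^{\sf H}\xi=1$. The two terms of $1/q_1$ correspond to dithering the beam direction and dithering its amplitude.

### B. Target Response Matrix Estimation

In [1, Sec. V-B], $\epsilon(X)=N_{\rm s}\sigma_{\rm s}^2\,{\rm tr}(XX^{\sf H}+zI)^{-1}$ with $z=\sigma_{\rm s}^2/\sigma_{\rm p}^2$. The minimizer is $pI$ with $p=P/M$, and
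$$Q_X(\Delta)=\gamma\|\{X,\Delta\}\|^2,\qquad\gamma=N_{\rm s}\sigma_{\rm s}^2/(p+z)^3.$$

Let $H$ be deterministic, with nonzero singular values $s_1,\dots,s_n$. The normal vectors are $v=By$ with $B$ Hermitian. In the singular bases of $H$, formula (22) gives
$$\|v\|^2=\frac p2\sum_{i,j}(s_i^2+s_j^2)|B_{ij}|^2,\qquad q_y(v)=\gamma p^2\sum_{i,j}\frac{(s_i^2+s_j^2)^2}{s_i^2s_j^2}|B_{ij}|^2.$$
Hence (12) applies with the $n^2$ weights $q_{ij}=2\gamma p(s_i^{-2}+s_j^{-2})$. The pre-log (14) becomes $n-n^2\min\{s,1\}/(2T)$, which agrees with the maximum multiplexing gain in [5].

## VI. Conclusions

For $T\ge r$, channel knowledge at both ends and fading satisfying (8), we have determined the high-SNR capacity at $P_{\rm SC}$ without a uniqueness assumption. Under strict complementarity, the expansion extends uniformly along the CRB-rate boundary. We have not established a rate of decay for the remainders. Shorter blocks, the absence of channel knowledge at the transmitter, and the exact transition when (SC) fails are not covered.

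## Appendix A: Proof of Propositions 1 and 2

In the Appendices, $c$ denotes positive constants that do not depend on $H$, $\sigma$, $\delta$ or the parameter $\tau$ introduced below. Constants $c_H$ may also depend on $H$.

*1) Proposition 1.* The matrix $\mathcal A^*(J_*^{-2})$ is positive semidefinite and nonzero, so $\lambda>0$. By first-order optimality, any $S_*\in\mathcal S$ maximizes ${\rm tr}(\mathcal A^*(J_*^{-2})S)$ over the feasible set of (1). The maximum is $\lambda P$. For $S\succeq0$ and $J=J_{\rm P}+\mathcal AS$, it follows that
$${\rm tr}\big(J_*^{-2}(J-J_*)\big)=\lambda({\rm tr}\,S-P)-{\rm tr}(ZS).$$
Taking traces in
$$J^{-1}-J_*^{-1}+J_*^{-1}(J-J_*)J_*^{-1}=J_*^{-1}(J-J_*)J^{-1}(J-J_*)J_*^{-1}$$
now gives (3), with any $S\succeq0$ in place of $XX^{\sf H}$.

On $\mathcal S$ the first line of (3) is nonpositive, so $ZS=0$ and ${\rm tr}\,S=P$. Conversely, $ZS=0$ and $J=J_*$ force ${\rm tr}\,S=P$, and hence $S\in\mathcal S$. This proves the remaining claims. ∎

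The function $\ell$ is smooth, grows quadratically, and vanishes on the compact set $\mathcal X$. Hence, uniformly in $X\in\mathcal X$,
$$\ell(X+\Delta)=Q_X(\Delta)+O(\|\Delta\|^3),\qquad\ell(X+\Delta)\le c\|\Delta\|^2.\tag{15}$$

*2) Proposition 2.* The set (4) contains a matrix that is positive definite on $\mathcal U$. Its relative interior therefore consists of its elements of rank $r$. The direction spaces of $\mathcal S$ and $\mathcal K$ are
$$\mathcal L=\mathbb H(\mathcal U)\cap\ker\mathcal A,\qquad \mathcal L'=H\mathcal LH^{\sf H}.$$
The codimension of $\mathcal L$ in $\mathbb H(\mathcal U)$ is at most $K(K+1)/2$. A linear surjection does not increase codimension, which gives (7).

Linear maps commute with relative interiors. Also, matrices of the same size with equal Gram matrices differ by a unitary factor on the right. Hence
$$\mathcal M=\{y:yy^{\sf H}\in\mathcal K\},\qquad\mathcal M^\circ=\{y:yy^{\sf H}\in{\rm ri}\,\mathcal K\}.$$

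Identify $H\mathcal U$ with $\mathbb C^m$. Near $y\in\mathcal M^\circ$, the set $\mathcal M$ is a level set of the functions ${\rm tr}(B_iyy^{\sf H})$. Their gradients $2B_iy$ are independent because $y$ has rank $m$, and their Gram matrix is $G(yy^{\sf H})$. This gives the dimension $D$.

By the complex Wishart Jacobian [12], the map $y\mapsto A=yy^{\sf H}$ sends Lebesgue measure on $\mathbb C^{m\times T}$ to
$$\omega(\det A)^{T-m}\,dA.\tag{16}$$
Here $dA$ is Frobenius volume, which is $2^{m(m-1)/2}$ times the usual coordinate volume. The coarea formula now gives (6). ∎

*3) Condition (8) for Gaussian $H$.* By (6), $\log^+{\rm Vol}_H\le c(1+\log^+\|H\|)$. Also ${\rm Vol}_H\ge c\varrho(H)^D$, where $\varrho(H)$ is the largest radius, capped at one, of a ball contained in some $D$-dimensional coordinate projection of $\mathcal M$.

Both $\varrho(H)$ and $1/(1+\|H^\dagger\|)$ are positive semialgebraic functions on the affine support of $H$. Such a function $f$ satisfies an identity $\sum_jp_j(H)f^j=0$ with real polynomials $p_j$ and $p_0\not\equiv0$. Hence $f\ge|p_0|/\sum_j|p_j|$ almost surely. For a nonzero polynomial $p$, the function $\log|p|$ is integrable under a Gaussian law, so (8) follows.

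## Appendix B: The Cost Near the Optimal Set

In Appendices B and C, $H$ is fixed and (SC) holds. Write $X'$ for the projection of the columns of $X$ onto $\mathcal U$. We first prove an error bound by Robinson's argument [13]:
$$\|X-X'\|+{\rm dist}(X'X'^{\sf H},\mathcal S)\le c\sqrt{\ell(X)}\qquad\text{if }\ell(X)\le1.\tag{17}$$
Such $X$ are bounded. By (3) and (SC), both $\|X-X'\|$ and $\|J(X')-J_*\|$ are at most $c\sqrt\ell$. So $X'X'^{\sf H}$ is within $c\sqrt\ell$ of some $\bar S$ in the affine hull of $\mathcal S$. Fix $S^\circ\in{\rm ri}\,\mathcal S$. For $t$ a large enough multiple of $\sqrt\ell$, the matrix $(\bar S+tS^\circ)/(1+t)$ is positive semidefinite, and hence lies in $\mathcal S$. This proves (17).

We also need a scaling inequality. If $V$ lies in a real space of dimension $p$ and $a\ge1$, then $h(aV+N)\le h(aV+aN)$ on that space. Therefore
$$I(V;aV+N)\le I(V;V+N)+p\log a,\qquad0\le\Gamma_y(\mu/a)-\Gamma_y(\mu)\le\tfrac k2\log a.\tag{18}$$

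**Lemma 1.** *The function $q$ is continuous on $\mathcal M^\circ\times\mathcal E$. Each $q_y$ is invariant under translation by $\mathcal T_y$ and positive outside $\mathcal T_y$, and $\sqrt{q_y}$ is $c_H$-Lipschitz.*

*Moreover, let $y_0\in\mathcal M^\circ$ and $0<\eta<1/2$. Use coordinates on $\mathcal T_{y_0}\oplus\mathcal N_{y_0}$ centred at $y_0$. On some neighbourhood $\mathcal O$ of $y_0$, the set $\mathcal M$ coincides with $\mathcal M^\circ$ and with the graph of an $\eta$-Lipschitz map $g:\mathcal T_{y_0}\to\mathcal N_{y_0}$, and the following hold.*

*(i) If $HX=(s,g(s)+v)\in\mathcal O$, then $\ell(X)\ge(1-\eta)q_{y_0}(v)$.*

*(ii) For $y\in\mathcal M\cap\mathcal O$ and $v\in\mathcal N_{y_0}$, there are measurable choices $X(y,v)\in\mathcal X^\circ$ and $\Delta(y,v)$ with $HX=y$, $H\Delta=v$ and $Q_X(\Delta)\le(1+\eta)q_{y_0}(v)$. Moreover, $\|\Delta\|=O(\|v\|)$ uniformly.*

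*(iii) $|\Gamma_y(\mu)-\Gamma_{y_0}(\mu)|\le\eta$ for all $y\in\mathcal M\cap\mathcal O$ and all $\mu>0$.*

*Proof:* *Step 1: Tangent directions are free.* The space $\mathcal T_y$ consists of the $w$ with columns in $H\mathcal U$ and $\{y,w\}\in\mathcal L'$. For $X\in\mathcal X^\circ$ and $E\in\mathbb H(\mathcal U)$, put
$$\Delta_X(E)=\tfrac12E(XX^{\sf H})^\dagger X,\qquad\text{so that}\quad\{X,\Delta_X(E)\}=E.$$

Let $HX=y$ and $w\in\mathcal T_y$. Choose $E\in\mathcal L$ with $HEH^{\sf H}=\{y,w\}$. Then $\{y,w-H\Delta_X(E)\}=0$. Since $y$ has rank $m$, we have $w-H\Delta_X(E)=y\Omega$ for a skew-Hermitian $\Omega$. Thus $\Delta=\Delta_X(E)+X\Omega$ is tangent to $\mathcal X^\circ$, with $Q_X(\Delta)=0$ and $H\Delta=w$.

This proves the translation invariance. It also shows that $H:\mathcal X^\circ\to\mathcal M^\circ$ is a submersion, so it has a continuous local section through every point. Replacing $\Delta$ by $\Delta+H^\dagger(v'-v)$ proves the Lipschitz bound. Doing so along a local section proves that $q$ is upper semicontinuous.

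*Step 2: A lower limit.* Suppose $HX_j=y_j+t_jv_j$, where $y_j\in\mathcal M$, $y_j\to y\in\mathcal M^\circ$, $v_j\to v$ and $0<t_j\to0$. We claim that
$$\alpha:=\liminf_j\ell(X_j)/t_j^2\ge q_y(v),\tag{19}$$
and that $\alpha=0$ forces $v\in\mathcal T_y$.

Assume $\alpha<\infty$, and pass to a subsequence attaining it. By (17), we can write
$$X_j=X_j'+t_j\Xi_j,\qquad X_j'X_j'^{\sf H}=S_j+t_jE_j,$$
with $S_j\in\mathcal S$ and with $\Xi_j$, $E_j$ bounded. Along a further subsequence, $\Xi_j\to\Xi$, $E_j\to E$ and $X_j\to X\in\mathcal X$, with $HX=y$. By (3),
$$\alpha=\|Z^{1/2}\Xi\|^2+\|J_*^{-1/2}\mathcal A(E+\{X,\Xi\})J_*^{-1}\|^2.\tag{20}$$

Put $w=v-H\Xi$. The identity $HX'_j=y_j+t_j(v_j-H\Xi_j)$ shows that $w$ has columns in $H\mathcal U$. Comparing the Gram matrices of its two sides gives
$$\{y,w\}-HEH^{\sf H}\in\mathcal L'.$$
If $\alpha=0$, then $\Xi=0$ and $E\in\mathcal L$, so $v\in\mathcal T_y$.

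In general, take any $\tilde X\in\mathcal X^\circ$ with $H\tilde X=y$, and let $\Delta=\Xi+\Delta_{\tilde X}(E)$. Then $v-H\Delta\in\mathcal T_y$, so $q_y(v)\le Q_{\tilde X}(\Delta)$. The latter is the right side of (20) with $\tilde X$ in place of $X$. It remains to find such $\tilde X$ converging to $X$.

Choose $S^\circ\in{\rm ri}\,\mathcal S$ with $HS^\circ H^{\sf H}=yy^{\sf H}$. Since $T\ge r$, we can write $X=(XX^{\sf H})^{1/2}W$, where $WW^{\sf H}$ is the projector onto $\mathcal U$. For $0<t<1$, let
$$X^{(t)}=\big((1-t)XX^{\sf H}+tS^\circ\big)^{1/2}W\in\mathcal X^\circ.$$
As $t\to0$, we have $X^{(t)}\to X$, and $HX^{(t)}$ tends to $y$ within the unitary orbit of $y$. The orbit map is open, so there are unitary $U_t\to I$ with $HX^{(t)}U_t=y$. Taking $\tilde X=X^{(t)}U_t$ proves (19).

*Step 3: Consequences.* Given $(y_j,v_j)\to(y,v)$ in $\mathcal M^\circ\times\mathcal E$, take nearly optimal pairs $(X_j,\Delta_j)$ for $q_{y_j}(v_j)$. Apply Step 2 to $X_j+t_j\Delta_j$, with $t_j\to0$ fast enough. By (15), this gives lower semicontinuity and positivity.

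The manifold is locally a graph with zero derivative at $y_0$. Composing with the projection onto a small ball extends the graph map to an $\eta$-Lipschitz map $g$ on $\mathcal T_{y_0}$.

If (i) failed arbitrarily close to $y_0$, then normalizing $v$ and passing to a subsequence would contradict (19).

For (ii), choose a nearly optimal pair for each unit vector $v_0\in\mathcal N_{y_0}$. Extend it to nearby $(y,v)$ as in Step 1. Finitely many such neighbourhoods cover the unit sphere, and homogeneity handles all other $v$.

For (iii), identify $\mathcal N_y$ with $\mathcal N_{y_0}$ by isometries that are continuous in $y$. Then $q_y/q_{y_0}\to1$ uniformly on the unit sphere, and (18) applies. ∎

## Appendix C: The Penalized Capacity for a Fixed Channel

For $0<\sigma\le1$, $0\le\tau\le1$ and a Borel set $\mathcal B$ of waveforms, let
$$F(\mathcal B)=\sup\{I(X;Y)-\mathbb E\ell(X)/\tau\},$$
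taken over square-integrable $X\in\mathcal B$ with no energy constraint. For $\tau=0$, the penalty is replaced by the requirement $X\in\mathcal X$. Let $F^+_H(\sigma,\tau)$ be the value when $\mathcal B$ is the whole space. Let $F^-_H(\sigma,\tau)$ be the same supremum restricted to $\mathbb E\|X\|^2=P$. Put
$$\mu=\sigma^2/\tau,\qquad b=-D\log\sigma+\tfrac k2\log(1+1/\mu),$$
with the conventions $\Gamma_y(\infty)=0$ and $\Lambda_H(\infty)=\log{\rm Vol}_H$.

Let $j$ be the first index with $X\in\mathcal B_j$, and let $(p_j)$ be its law. Conditioning on $j$ bounds the objective by $\sum_jp_j(F(\mathcal B_j)-\log p_j)$. This gives the sum-channel bound
$$e^{F(\bigcup_j\mathcal B_j)}\le\sum_je^{F(\mathcal B_j)}.\tag{21}$$
We use it only when $j$ has finite mean, and hence finite entropy.

Below, $\mathcal K_0$ is a compact subset of ${\rm ri}\,\mathcal K$ of positive measure, and $\mathcal C=\{y:yy^{\sf H}\in\mathcal K_0\}$.

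**Lemma 2.**

*(a) $F_H^+\le b+c(1+\log^+\|H\|)$.*

*(b) Let $\rho>0$ and $\mathcal B=\{X:{\rm dist}(HX,\mathcal C)\ge\rho\}$. Then*
$$\limsup_{(\sigma,\tau)\to0}e^{F(\mathcal B)-b}\le c_H|\mathcal K\setminus\mathcal K_0|,$$
*with $c_H$ independent of $\rho$ and $\mathcal K_0$.*

*(c) Some input has $\mathbb E\|X\|^2=P$, $\mathbb E\ell(X)\le c\tau$ and*
$$I(X;Y)\ge b+\log{\rm Vol}_H-c-k\log^+\|H^\dagger\|.$$
*The last term can be omitted when $\tau=0$.*

*Proof:* (a) Let $\mathcal W_t$ be the $\sigma$-neighbourhood of $H\{\ell\le t\}$ in $\mathcal E$. A maximal $2\sigma$-separated subset of $H\{\ell\le t\}$ has at most $c\sigma^{-2nT}|\mathcal W_t|$ points. A signal confined to a ball of radius $2\sigma$ carries at most $4$ nats. By (21), every input with $\ell\le t$ therefore has
$$e^{I(X;Y)}\le c\sigma^{-2nT}|\mathcal W_t|.$$

Put $\theta=2+\|H\|$ and $\varrho=\sqrt t+\sigma$, and let $\Pi$ project onto $H\mathcal U$. For $t\le1$ and $w\in\mathcal W_t$, (17) gives
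$$\|(I-\Pi)w\|\le c\theta\varrho,\qquad{\rm dist}(\Pi ww^{\sf H}\Pi,\mathcal K)\le c\theta^2\varrho.$$
The first condition restricts $2(n-m)T$ real coordinates. The second restricts the $m^2-d$ Gram coordinates normal to $\mathcal K$. These numbers add up to $k$. The other $d$ Gram coordinates are bounded by $c\theta^2$, and the density (16) is at most $\theta^c$ because $T\ge m$. Thus
$$|\mathcal W_t|\le\theta^c(1+t)^c\varrho^k.$$
The same bound holds for $t>1$, because then $\ell(X)\le t$ implies $\|X\|^2\le ct$.

Applying (21) to the shells $\{j\tau\le\ell<(j+1)\tau\}$ gives
$$e^{F_H^+}\le\theta^ce^b\sum_{j\ge0}e^{-j}(j+2)^c.$$
For $\tau=0$, the single set $\mathcal X$ replaces the shells.

(b) Repeat the argument inside $\mathcal B$. For fixed $j$, the points $w$ approach $\mathcal M$ as $(\sigma,\tau)\to0$, while staying at distance at least $\rho/2$ from $\mathcal C$. By compactness, the projection of $\Pi ww^{\sf H}\Pi$ onto the affine hull of $\mathcal K$ eventually lies outside $\mathcal K_0$ and within $o(1)$ of $\mathcal K$. The $d$ free coordinates therefore range over a set of measure at most $|\mathcal K\setminus\mathcal K_0|+o(1)$. Dominated convergence in $j$ gives the claim.

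(c) Take $X_0\in\mathcal X$ with $y=HX_0$ uniform on $\mathcal M^\circ$. Put $X=a(X_0+\sqrt\tau N')$, where $N'$ is an independent standard Gaussian matrix and $a^2=P/(P+\tau MT)$. The energy is $P$, and (15) gives $\mathbb E\ell\le c\tau$.

Inside a linear space, $\mathcal M^\circ$ consists of regular zeros of $m^2-d$ quadratic equations. By Bézout's theorem, each fibre of a $D$-dimensional coordinate projection contains at most $2^{m^2}$ noncritical points. The area formula, summed over these projections, shows that $\mathcal M^\circ$ has volume at most $c\varrho^D$ in any ball of radius $\varrho$. Hence, for every $\sigma'>0$, the density of $y+\sigma'N$ is at most $c\sigma'^{-k}/{\rm Vol}_H$.

The case $H=0$ is trivial. Otherwise take $\sigma'^2=\sigma^2+\tau\|H^\dagger\|^{-2}$. By (18), and because independent noise increases entropy,
$$\begin{aligned}I(X;Y)&\ge h(y+\sigma'N)-h(\sigma N)-c\\&\ge\log{\rm Vol}_H-D\log\sigma+k\log(\sigma'/\sigma)-c.\end{aligned}$$
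This proves (c). ∎

**Lemma 3.** *The function $\Lambda_H$ is finite and decreases to $\log{\rm Vol}_H$. As $(\sigma,\tau)\to0$ in any manner,*
$$F_H^\pm(\sigma,\tau)=\tfrac D2L_\sigma+\Lambda_H(\mu)+o(1).$$

*Proof:* Fix $\mathcal K_0$ and $\eta$. Cover $\mathcal C$ by finitely many small balls whose boundaries meet $\mathcal M^\circ$ in null sets. This splits $\mathcal C$ into compact pieces $\mathcal C_j$ with null overlaps. We can arrange that each piece lies in a neighbourhood $\mathcal O_j$ from Lemma 1, with base point $y_j$.

*Step 1: Achievability.* We first bound the inputs of the normal channel. By (18), inputs confined to $\{\mu q_{y_j}>\beta\}$ have objective at most
$$\Gamma_{y_j}(\mu/2)-\beta/2\le\Gamma_{y_j}(\mu)+\tfrac k2\log2-\beta/2.$$
Take $\beta=c\log(1/\eta)$ with $c$ large, and apply (21) to the normal channel. We obtain $V_j$ with $\mu q_{y_j}(V_j)\le\beta$ and objective at least $\Gamma_{y_j}(\mu)-\eta$. In particular, $\sigma\|V_j\|=O(\sqrt\tau)$ uniformly in $\mu$. For $\tau=0$, take $V_j=0$.

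Draw $j$ with probability $p_j\propto{\rm vol}(\mathcal C_j)e^{\Gamma_{y_j}(\mu)}$. Given $j$, independently draw $y$ uniformly on $\mathcal C_j$, the vector $V_j$, and a fair sign $\xi$. Using Lemma 1(ii), set
$$\tilde X=X(y,V_j)+\sigma\xi\Delta(y,V_j).$$
The random sign removes the cross term in the energy, so $\mathbb E\|\tilde X\|^2=P+O(\tau)$. A factor $a=1-O(\tau)$ restores energy $P$. By (18), it costs $O(\tau)$ in mutual information. By (15), for $\tau>0$,
$$\mathbb E\ell(a\tilde X)/\tau\le\mu\,\mathbb Eq_{y_j}(V_j)+\eta\beta+O(\sqrt\tau).$$

For $\tilde Y=y+\sigma\xi V_j+\sigma N$, the chain rule gives
$$I(\tilde X;\tilde Y)=I(j;\tilde Y)+I(y;\tilde Y|j)+I(\xi V_j;\tilde Y|j,y).$$

- The first term is $-\sum_jp_j\log p_j-o(1)$ by Fano's inequality. Indeed, almost every $y\in\mathcal C_j$ is at positive distance from the other pieces.
- Given $j$, the tangential coordinate of $\tilde Y$ is $s+\sigma N_\parallel$, and $s$ has density at most $e^{D\eta}/{\rm vol}(\mathcal C_j)$. So the second term, given $j$, is at least $\frac D2L_\sigma+\log{\rm vol}(\mathcal C_j)-D\eta$.
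- Given $j$, the third term is at least $I(V_j;V_j+N)$, by concavity in the input law.

Adding these bounds, using Lemma 1(iii), and letting $\eta\to0$ after $(\sigma,\tau)\to0$, we obtain
$$F_H^-\ge\tfrac D2L_\sigma+\log\int_{\mathcal C}e^{\Gamma_y(\mu)}d{\rm vol}-o(1).$$

*Step 2: Exhausting $\mathcal M^\circ$.* Take $\mu=1$ in this bound and compare with Lemma 2(a). Since $\mathcal C$ is arbitrary, $e^{\Gamma_y(1)}$ is integrable on $\mathcal M^\circ$. By (18),
$$e^{\Gamma_y(\mu)}\le(1+1/\mu)^{k/2}e^{\Gamma_y(1)}.$$
A white Gaussian $V$ with variance $1/(2\mu)$ per real dimension gives
$$e^{\Lambda_H(\mu)}\ge c_H^{-1}(1+1/\mu)^{k/2}.$$
As $\mathcal K_0$ exhausts ${\rm ri}\,\mathcal K$, the logarithm of the integral over $\mathcal C$ therefore tends to $\Lambda_H(\mu)$, uniformly in $\mu$. This completes the lower bound.

Since $I(V;V+N)\le\mathbb E\|V\|^2$, each $\Gamma_y$ vanishes for large $\mu$. Dominated convergence gives $\Lambda_H(\mu)\downarrow\log{\rm Vol}_H$.

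*Step 3: Converse.* The value $F_H^+$ is nondecreasing in $\tau$, and $\Lambda_H$ is continuous at infinity. It therefore suffices to treat $\mu\le\mu_0$ for each fixed $\mu_0$.

Let $\mathcal B_j=\{X:{\rm dist}(HX,\mathcal C_j)\le\rho\}$, with $\rho$ so small that $H\mathcal B_j\subset\mathcal O_j$. For an input in $\mathcal B_j$, write $HX=(s,g(s)+\sigma V)$. The coordinate $s$ lies in a compact set $\Omega_j$ with $\limsup_{\rho\to0}|\Omega_j|\le{\rm vol}(\mathcal C_j)$. The output satisfies
$$Y_\perp-g(Y_\parallel)=\sigma(V'+N_\perp),\qquad\|V'-V\|\le\eta\|N_\parallel\|,$$
where $V'$ is independent of $N_\perp$. Since $h(Y)\le h(Y_\parallel)+h(Y_\perp-g(Y_\parallel))$,
$$I(X;Y)\le h(Y_\parallel)+\tfrac D2L_\sigma+I(V';V'+N_\perp).$$

Lemma 1(i) and the Lipschitz bound on $\sqrt q$ give
$$\mathbb E\ell(X)/\tau\ge\frac{1-\eta}{1+\eta}\,\mu\,\mathbb Eq_{y_j}(V')-c_H\mu_0\eta.$$
Nonnegativity of relative entropy gives
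$$h(Y_\parallel)\le\log\int e^{-{\rm dist}(w,\Omega_j)/\sqrt\sigma}\,dw+\sqrt\sigma\,\mathbb E\|N_\parallel\|.$$
Thus $e^{h(Y_\parallel)}\le|\Omega_j|+o(1)$, uniformly over inputs. Combining these bounds with (18), (21) and Lemma 2(b), we obtain
$$\begin{aligned}e^{F_H^+-DL_\sigma/2}\le{}&e^{c_H(1+\mu_0)\eta}\sum_j\big(|\Omega_j|+o(1)\big)e^{\Gamma_{y_j}(\mu)}\\&+\big(c_H|\mathcal K\setminus\mathcal K_0|+o(1)\big)(1+1/\mu)^{k/2}.\end{aligned}$$

Divide by $e^{\Lambda_H(\mu)}$, and use Lemma 1(iii) and the two bounds of Step 2. Let $(\sigma,\tau)\to0$, then $\rho\to0$, then $\eta\to0$, and finally $|\mathcal K\setminus\mathcal K_0|\to0$. The upper limit of the ratio is at most one. Since $F_H^-\le F_H^+$, the lemma follows. ∎

## Appendix D: Proof of Theorems 1 and 2 and Corollary 1

For a fixed square-integrable input law, mutual information is continuous in $H$. A supremum over a fixed family of such laws therefore equals the supremum over a countable subfamily. Hence nearly optimal laws can be chosen measurably in $H$.

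*1) Theorem 1.* By Proposition 1, an input is feasible at $\delta=0$ exactly when $X\in\mathcal X$ almost surely. Restrict the transmit space to $\mathcal U$. This leaves $\mathcal X$, $D$ and ${\rm Vol}_H$ unchanged and makes $Z=0$, so (SC) holds for the restricted problem.

Now $C(0,\sigma)=\mathbb EF_H^+(\sigma,0)$. Lemma 3 gives the limit for each $H$. Lemma 2(a) and (c), with $\tau=0$, give a dominating function that is integrable by (8). This proves (9).

For $\tau=0$, the input in Step 1 of Lemma 3 makes $HX$ uniform on $\mathcal C$. The uniform law on $\mathcal M^\circ$ mixes this law with the uniform law on $\mathcal M^\circ\setminus\mathcal C$, which has some weight $p$. By the density bound in the proof of Lemma 2(c), the second component carries at least $\frac D2L_\sigma+\log(p\,{\rm Vol}_H)-c$ nats. Use concavity of mutual information and let $p\to0$. Fatou's lemma in $H$ then shows that the uniform law attains (9). ∎

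*2) Theorem 2.* For $\tau>0$, let
$$\bar F(\sigma,\tau)=\sup_{\mathbb E\|X\|^2\le P}\big\{I(X;Y|H)-(\mathbb E\epsilon(X)-\epsilon_{\min})/\tau\big\}.$$
By (3), $\mathbb E\epsilon-\epsilon_{\min}\ge\mathbb E\ell$, with equality at energy $P$. Hence $\mathbb EF_H^-\le\bar F\le\mathbb EF_H^+$ for $\tau\le1$.

By Lemma 2 and (8), $|F_H^\pm-b|$ is bounded by an integrable function of $H$. Letting $\sigma\to0$ at fixed $\mu$ shows that the same is true of $|\Lambda_H(\mu)-\frac k2\log(1+1/\mu)|$, uniformly in $\mu$. Dominated convergence in Lemma 3 therefore gives
$$\bar F(\sigma,\tau)=\tfrac12\mathbb E[D]L_\sigma+\mathbb E\Lambda_H(\sigma^2/\tau)+o(1)\qquad\text{as }(\sigma,\tau)\to0.$$

The function $C(\cdot,\sigma)$ is finite, concave and nondecreasing. For $\delta>0$, concave duality and the definition of $\Psi$ give
$$C(\delta,\sigma)=\inf_{\tau>0}\Big\{\bar F(\sigma,\tau)+\frac\delta\tau\Big\},\qquad\Psi\Big(\frac{\delta}{\sigma^2}\Big)=\inf_{\tau>0}\Big\{\mathbb E\Lambda_H\Big(\frac{\sigma^2}{\tau}\Big)+\frac\delta\tau\Big\}.$$
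In each infimum the first term is nondecreasing in $\tau$. Restricting to $\tau\le\sqrt\delta$ therefore changes each infimum by at most $\sqrt\delta$. On this range the expansion of $\bar F$ is uniform, which proves (10) for $\delta>0$. The case $\delta=0$ is Theorem 1, because $\Psi(0)=\mathbb E\log{\rm Vol}_H$.

For (11), the upper bound follows from $C(\delta,\sigma)\le\mathbb EF_H^+(\sigma,\delta)+1$ and Lemma 2(a). The lower bound follows from Lemma 2(c), with $\tau=\delta/c$ and $c$ large. ∎

*3) Corollary 1.* If $m=r$, only one $X\in\mathcal X^\circ$ satisfies $HX=y$. Then $q_y$ is the minimum of a single quadratic form under a linear constraint, so it is quadratic.

If $r=M$, then $Z=0$, and
$$q_y(v)=\min\{\|J_*^{-1/2}\mathcal A(E)J_*^{-1}\|^2:E=E^{\sf H},\ HEH^{\sf H}=\{y,v\}\}.\tag{22}$$
Indeed, every admissible pair $(X,\Delta)$ gives such an $E$, namely $\{X,\Delta\}$. Conversely, every such $E$ satisfies $v-H\Delta_X(E)\in\mathcal T_y$. So $q_y$ is again quadratic.

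For a quadratic cost, independent Gaussian inputs along the eigenvectors are optimal. Maximizing $\frac12\log(1+2p_i)-\mu q_ip_i$ gives the formula for $\Gamma_y$. If $d=0$, then $\mathcal M$ is a single unitary orbit, so the $q_i$ do not depend on $y$. Concave duality then gives (12). ∎

## Appendix E: Proof of Proposition 3

Take a unit vector $u\in\ker Z$ orthogonal to $\mathcal U$. Draw $X_0$ uniformly on $\mathcal X^\circ$. Draw a row vector $w$ uniformly from the unit ball of the $(T-r)$-dimensional complex space orthogonal to the rows of $X_0$. Send
$$X=a(X_0+tuw),$$
where $a=1-O(t^2)$ sets the energy to $P$.

Then $ZX=0$ and $XX^{\sf H}=X_0X_0^{\sf H}+O(t^2)$. By (3), $\ell(X)=O(t^4)$. The input is therefore feasible for $\delta=\sigma^2$ when $t^2$ is a small fixed multiple of $\sigma$.

Since $H$ is injective, the receiver can simulate $X+\sigma\|H^\dagger\|N'$ with white noise $N'$. The component in $\mathcal U$ carries $-D\log\sigma-O(1)$ nats about $X_0$. This follows from Theorem 1 for the identity channel, which has the same $D$. Given $X_0$, the component along $u$ carries at least
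$$(T-r)\log(t^2/\sigma^2)-O(1)=(T-r)\log(1/\sigma)-O(1)$$
nats about $w$. The chain rule completes the proof. ∎

## Appendix F: Proof of Theorem 3

By (18), $\Psi(a\kappa)\le\Psi(\kappa)+\frac12\mathbb E[k]\log a$ for $a\ge1$. By (10) and (11), $\Psi(\kappa)-\frac12\mathbb E[k]\log(1+\kappa)$ is bounded. This proves the claims about $\psi$, and shows that $\Theta(\kappa)\to0$ as $\kappa\to\infty$.

The function $h^*$ is concave, and it is constant for $\delta\ge{\rm tr}\,J_{\rm P}^{-1}$. It is finite for $\delta>0$, by (8) and the Gaussian perturbation in Lemma 2(c). Hence it is uniformly continuous on $[\delta_0,\infty)$ for each $\delta_0>0$. Since $h(Y|H)\ge h(HX|H)$,
$$C(\delta,\sigma)\ge T\,\mathbb E[n]L_\sigma+h^*(\delta).$$

For the reverse bound, take a feasible $X$ and $0<\rho<1$. Put
$$\sigma'=\min\{\sigma,\rho/\|H^\dagger\|\},\qquad \hat X=a(X+\sigma'H^\dagger N),\qquad a^2=\frac P{P+T\rho^2}.$$
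Then $\mathbb E\|\hat X\|^2\le P$ and $\mathbb E\|\hat X-X\|^2\le c\rho^2$. The function $\epsilon$ is bounded and continuous, and the feasible inputs form a tight family. So $\mathbb E\epsilon(\hat X)\le\mathbb E\epsilon(X)+\zeta(\rho)$, where $\zeta(\rho)\to0$ uniformly over inputs.

Lowering the noise level from $\sigma$ to $\sigma'$ cannot decrease mutual information, and $HX+\sigma'N=H\hat X/a$. Therefore
$$C(\delta,\sigma)\le T\,\mathbb E[n]L_\sigma+h^*(\delta+\zeta(\rho))+c\rho^2+2MT\,\mathbb E\log^+\frac{\sigma\|H^\dagger\|}\rho.$$
By (8), the last term vanishes as $\sigma\to0$. Letting $\rho\to0$ afterwards proves (13) on every range $\delta\ge\delta_0$.

It remains to treat small $\delta$. Let $R(\delta,\sigma)$ be the remainder in (10). Since $D+k=2nT$, the expression inside the absolute value in (13) equals $R(\delta,\sigma)+f(\delta)$, where
$$f(\delta)=\tfrac12\mathbb E[k]\log(\pi e\delta)+\psi-h^*(\delta).$$
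Given $\eta>0$, choose $\delta_0$ so that $|R|\le\eta$ whenever $\delta,\sigma\le\delta_0$. For each fixed $\delta>0$, we have just shown that $R+f\to0$ as $\sigma\to0$. Hence $|f|\le\eta$ on $(0,\delta_0]$, and $|R+f|\le2\eta$ there for $\sigma\le\delta_0$. Together with the range $\delta\ge\delta_0$, this proves (13). ∎
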